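\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[Order statistics from overlapping samples]{Two order statistics from overlapping iid samples:\\ a short derivation of the joint density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider two order statistics taken from overlapping samples of independent observations with a common absolutely continuous distribution. L\'opez-Bl\'azquez, Su and Weso\l owski found their joint density, with respect to the sum of the Lebesgue measures on the plane and on its diagonal, as an explicit mixture of densities of pairs of order statistics of the pooled sample. We give a short self-contained proof of this theorem, including the values of all the weights, for arbitrary sample sizes, ranks and non-empty overlap. It rests on one count of pairs of disjoint sets, and it gives each off-diagonal weight as a single sum instead of two.

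\bigskip
\noindent MSC 2020 \textit{Subject Classifications}: Primary: 62G30; secondary: 60E05
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The joint density of two order statistics (os's) of one sample of independent and identically distributed (iid) absolutely continuous observations has a familiar derivation. One observation is placed at $x$, another at $y$, and the rest are distributed among the three resulting intervals, see e.g. David and Nagaraja (2003), Ch.~2. When the os's come from two samples which share observations, the counting is less obvious, and the two os's may coincide with positive probability. Moving os's were studied e.g. by Inagaki (1980) and David and Rogers (1983), and os's of a sample and its extension e.g. by Siddiqui (1970) and Do\l egowski and Weso\l owski (2015). The density for a general overlap is due to L\'opez-Bl\'azquez, Su and Weso\l owski (2019), referred to as LSW below. It is their Th.~2.5, with the weights given in their Prop.~2.4, and our purpose is to give a simpler proof of it.

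As in LSW, densities are taken with respect to the measure of L\'opez-Bl\'azquez and Salamanca-Mi\~no (2014),
\[
\nu(D)=\mu_2(D)+\mu_1(\{x:\,(x,x)\in D\}),\qquad D\in\mathcal B(\R^2),
\]
where $\mu_d$ is the Lebesgue measure on $\R^d$.

Fix integers $0\le r<m\le N:=n+r$, $1\le i\le m$ and $1\le j\le n$. (This includes the range $r<m\le n$ of LSW.) Let $X_1,\ldots,X_N$ be iid with distribution function $F$ and density $f$, and put $\bar F=1-F$. Split the indices into the blocks
\[
A=\{1,\ldots,r\},\qquad B=\{r+1,\ldots,m\},\qquad C=\{m+1,\ldots,N\},
\]
of sizes $a$, $b$, $c$. The first sample is indexed by $I=A\cup B$ and the second by $J=B\cup C$, so that $|I|=m$ and $|J|=n$. We write $U=X_{i:m}$ for the $i$th os of the first sample and $V=X^{(r)}_{j:n}$ for the $j$th os of the second. Their ranks in their own samples, counted from the top, are
\[
i'=m-i+1,\qquad j'=n-j+1.
\]
We discard the null event on which two observations are equal, and define the ranks $K$, $L$ in the pooled sample by $U=X_{K:N}$ and $V=X_{L:N}$. Throughout, $\binom uv=0$ unless $0\le v\le u$.

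The theorem of LSW says that the law of $(U,V)$ is the mixture of the laws of $(X_{k:N},X_{\ell:N})$ with weights $\P(K=k,L=\ell)$, and it evaluates these weights. The first assertion has a counterpart for any two coherent systems with shared components, see Navarro, Samaniego and Balakrishnan (2013). In that setting Marichal, Mathonet, Navarro and Paroissin (2017), extending a formula of Boland (2001), expressed the weights as second differences of sums over nested pairs of sets of components. Coolen-Maturi, Coolen and Balakrishnan (2020) wrote the joint survival function as a fourfold sum. For os's, these general formulas still have to be evaluated, and the evaluation is the long part of LSW. There one first fixes the indices $\alpha$, $\beta$ of the observations equal to $U$, $V$, and then counts permutations of the other indices. The count depends on the blocks containing $\alpha$ and $\beta$, so for $k<\ell$ there are four cases, which are then merged in pairs by a binomial identity.

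We make the choices in the opposite order. First we choose the set $S$ of indices of the observations not exceeding $U$, and the set $T$ of indices of those not smaller than $V$. Whatever these sets are, there remain exactly $i$ choices of $\alpha$ and $j'$ choices of $\beta$, so the four cases do not arise. Moreover, for given $k$ and $\ell$, every choice contributes the same term to the density. Thus the mixture and its weights are obtained together, and the independence of ranks and os's is not needed.

The blocks $A,B,C$ are taken from LSW, and Lem.~\ref{count} below is an unordered counterpart of their Lem.~2.3. Grouping outcomes by the sets of smallest observations is also the device of Marichal et al. (2017), Th.~2.7. None of these results is assumed here.

The whole proof is in Subsection \ref{general}, and Subsection \ref{special} gives examples. Section \ref{concl} concludes. In the Appendix we check that our weights agree with the expressions printed in LSW.

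\section{Joint density of two os's from overlapping samples}\label{joint}

For $1\le k<\ell\le N$ put
\[
g_{k,\ell}(x,y)=F^{k-1}(x)\,[F(y)-F(x)]^{\ell-k-1}\,\bar F^{N-\ell}(y)\,f(x)f(y)\,\mathbf 1_{\{x<y\}},
\qquad g_{\ell,k}(x,y)=g_{k,\ell}(y,x),
\]
\[
\gamma_{k,\ell}=\gamma_{\ell,k}=\frac{N!}{(k-1)!\,(\ell-k-1)!\,(N-\ell)!},
\]
and for $1\le k\le N$ put
\[
g_{k,k}(x,y)=F^{k-1}(x)\,\bar F^{N-k}(x)\,f(x)\,\mathbf 1_{\{x=y\}},\qquad
\gamma_{k,k}=\frac{N!}{(k-1)!\,(N-k)!}.
\]
The classical formulas for one sample (David and Nagaraja (2003), Sections 2.1 and 2.2; see also Remark \ref{classical}) say that the $\nu$-density of $(X_{k:N},X_{\ell:N})$ is
\begin{equation}\label{one}
f_{k,\ell:N}=\gamma_{k,\ell}\,g_{k,\ell},\qquad 1\le k,\ell\le N.
\end{equation}

\subsection{The general case}\label{general}
We begin with the count.

\begin{lemma}\label{count}
Let $1\le k<\ell\le N$. The number of pairs $(S,T)$ of disjoint subsets of $\{1,\ldots,N\}$ such that
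\begin{equation}\label{ST}
|S|=k,\qquad |S\cap I|=i,\qquad |T|=N-\ell+1,\qquad |T\cap J|=j'
\end{equation}
equals
\[
\binom{c}{k-i}\binom{a}{\ell-j}\sum_{h=0}^{i}\binom{\ell-j}{h}\binom{b}{i-h}\binom{n-k+h}{j'}.
\]
\end{lemma}

\begin{proof}
Given the second and fourth conditions in \eqref{ST}, the other two say that $|S\cap C|=k-i$ and $|A\setminus T|=\ell-j$. Let $h=|S\cap A|$, so that $|S\cap B|=i-h$ and $|J\setminus S|=n-k+h$. The five binomial coefficients count the successive choices of
\[
S\cap C\subset C,\qquad A\setminus T\subset A,\qquad S\cap A\subset A\setminus T,\qquad S\cap B\subset B,\qquad T\cap J\subset J\setminus S.
\]
These five sets determine $(S,T)$, and the third and fifth inclusions together say exactly that $S\cap T=\emptyset$.
\end{proof}

\begin{theorem}\label{main}
Let $X_1,\ldots,X_N$ be iid with density $f$, and let $0\le r<m\le N=n+r$, $1\le i\le m$, $1\le j\le n$. Then $(U,V)=(X_{i:m},X_{j:n}^{(r)})$ has the $\nu$-density
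\begin{equation}\label{dens}
f_{U,V}=\sum_{k,\ell=1}^N w_{k,\ell}\,g_{k,\ell}=\sum_{k,\ell=1}^N p_{k,\ell}\,f_{k,\ell:N},
\end{equation}
where
\begin{equation}\label{p}
p_{k,\ell}:=\P(U=X_{k:N},\,V=X_{\ell:N})=\frac{w_{k,\ell}}{\gamma_{k,\ell}}
\end{equation}
and
\begin{equation}\label{w}
w_{k,\ell}=\binom{c}{k-i}\binom{a}{\ell-j}\times
\begin{cases}
\displaystyle i\,j'\sum_{h=0}^{i}\binom{\ell-j}{h}\binom{b}{i-h}\binom{n-k+h}{j'}, & k<\ell,\\[4mm]
\displaystyle b\binom{b-1}{i+j-k-1}, & k=\ell,\\[4mm]
\displaystyle j\,i'\sum_{h=0}^{j}\binom{k-i}{h}\binom{b}{j-h}\binom{m-\ell+h}{i'}, & k>\ell.
\end{cases}
\end{equation}
In particular, $p_{k,\ell}=0$ unless $i\le k\le i+c$ and $j\le\ell\le j+a$.
\end{theorem}

\begin{proof}
It is enough to show that for every Borel set $D\subset\R^2$
\begin{equation}\label{key}
\P\big(K=k,\,L=\ell,\,(U,V)\in D\big)=w_{k,\ell}\int_D g_{k,\ell}\,d\nu .
\end{equation}
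Indeed, in view of \eqref{one}, taking $D=\R^2$ gives \eqref{p}, and summing over $k,\ell$ gives \eqref{dens}.

\smallskip
\textbf{(i) $k<\ell$.} Take disjoint $S,T$ satisfying \eqref{ST}, and then $\alpha\in S\cap I$ and $\beta\in T\cap J$. The last two choices can be made in $ij'$ ways, so by Lem.~\ref{count} there are $w_{k,\ell}$ such quadruples. To each of them attach the event
\begin{equation}\label{event}
\{s:\,X_s\le X_\alpha\}=S,\qquad \{t:\,X_t\ge X_\beta\}=T.
\end{equation}
On this event, by \eqref{ST}, $X_\alpha$ is the $i$th smallest value of the first sample and $X_\beta$ is the $j'$th largest of the second. Thus $(U,V)=(X_\alpha,X_\beta)$, and the sizes of $S$ and $T$ give $(K,L)=(k,\ell)$. Conversely, if $(K,L)=(k,\ell)$, then the equation $(X_\alpha,X_\beta)=(U,V)$ together with \eqref{event} defines exactly one such quadruple. Hence the events \eqref{event} partition $\{K=k,L=\ell\}$.

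Given $(X_\alpha,X_\beta)=(x,y)$, the event \eqref{event} means that $x<y$ and that three prescribed groups of $k-1$, $\ell-k-1$ and $N-\ell$ other observations fall in $(-\infty,x)$, $(x,y)$ and $(y,\infty)$, respectively. By independence, each quadruple therefore contributes $\int_D g_{k,\ell}\,d\mu_2=\int_D g_{k,\ell}\,d\nu$ to the left-hand side of \eqref{key}.

\smallskip
\textbf{(ii) $k=\ell$.} As there are no ties, $K=L=k$ holds if and only if, for some (necessarily unique) $\alpha\in I\cap J=B$, the set $S=\{s:\,X_s\le X_\alpha\}$ satisfies $|S|=k$, $|S\cap I|=i$ and $|S\cap J|=j$. In that case $U=V=X_\alpha$. The three conditions say that $S$ has $k-j$, $i+j-k$ and $k-i$ elements in $A$, $B$ and $C$, respectively. Since $\alpha\in S\cap B$, there are $w_{k,k}$ possible pairs $(S,\alpha)$. Conditioning on $X_\alpha=x$, we see that each of them contributes
\[
\int_{\{x:\,(x,x)\in D\}}F^{k-1}(x)\,\bar F^{N-k}(x)\,f(x)\,dx=\int_D g_{k,k}\,d\nu.
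\]

\smallskip
\textbf{(iii) $k>\ell$.} Apply (i) with the two samples interchanged, which exchanges $(a,m,i,k,x)$ with $(c,n,j,\ell,y)$.
\end{proof}

\begin{remark}\label{classical}
The proof of \eqref{key} does not use \eqref{one}, and in fact contains it. If $a=c=0$, then $(K,L)=(i,j)$ and \eqref{w} reduces to $w_{i,j}=\gamma_{i,j}$.
\end{remark}

\subsection{Special cases}\label{special}
We illustrate \eqref{w} on three of the examples treated in LSW.

\smallskip
(i) \textbf{A sample and its extension.} Let $r=0$. The rank $K$ does not depend on $j$, and for $j=k$ we always have $L=k$. So the middle line of \eqref{w} gives
\[
\P(X_{i:m}=X_{k:n})=\frac{(k-1)!\,(n-k)!}{n!}\,m\binom{m-1}{i-1}\binom{n-m}{k-i}
=\frac{\binom{k-1}{i-1}\binom{n-k}{m-i}}{\binom nm},
\]
which is the formula of Do\l egowski and Weso\l owski (2015).

\smallskip
(ii) \textbf{Moving maxima.} Let $i=j=m=n$ and $1\le r<n$. For $k<\ell$ a non-zero term in \eqref{w} requires $r\le h\le\ell-n\le r$. Hence $\ell=N$ and $w_{k,N}=nr\binom{r-1}{k-n}$. The only non-zero diagonal coefficient is $w_{N,N}=n-r$. By the binomial theorem and symmetry,
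\[
f_{U,V}(x,y)=\begin{cases}
nr\,F^{n-1}(x)F^{r-1}(y)f(x)f(y), & x<y,\\
(n-r)\,F^{n+r-1}(x)f(x), & x=y,\\
nr\,F^{r-1}(x)F^{n-1}(y)f(x)f(y), & x>y.
\end{cases}
\]

\smallskip
(iii) \textbf{Moving $i$th os's.} Let $r=1$, $n=m\ge2$ and $j=i$. Then $k,\ell\in\{i,i+1\}$ and
\[
w_{i,i}=(m-1)\tbinom{m-2}{i-1},\quad w_{i,i+1}=w_{i+1,i}=i\,i'\tbinom{m-1}{i-1},\quad w_{i+1,i+1}=(m-1)\tbinom{m-2}{i-2}.
\]
Therefore
\[
p_{i,i}=\tfrac{(m-i+1)(m-i)}{m(m+1)},\qquad p_{i,i+1}=p_{i+1,i}=\tfrac{i(m-i+1)}{m(m+1)},\qquad p_{i+1,i+1}=\tfrac{i(i-1)}{m(m+1)}.
\]

\section{Conclusion}\label{concl}
For iid observations with a density, the argument for two os's of one sample carries over to overlapping samples. The functions $g_{k,\ell}$ stay the same, and the multinomial coefficient $\gamma_{k,\ell}$ is replaced by the number $w_{k,\ell}$ of allocations compatible with the ranks $i$ and $j$. For $k\ne \ell$ this number is easy to find when the two distinguished observations are chosen last. We have not revisited the regression and characterization results in Section 3 of LSW.

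\section*{Appendix}
The proof of Th.~\ref{main} is complete without this Appendix. Here we only confirm that \eqref{p} and \eqref{w} give the weights as they are written in Prop.~2.4 of LSW. Those are stated in terms of the numbers
\[
\mathfrak D_{a,b,c,u,v,s,t}=u!\,v!\,(a+b+c-u-v)!\,\binom cs\binom at\sum_h\binom th\binom b{u-s-h}\binom{b+c+h-u}{v+h-t}.
\]

For $k=\ell$ the weight in LSW is $b\,\mathfrak D_{a,b-1,c,k-1,0,k-i,k-j}/N!$. Only $h=k-j$ can contribute to the sum, and the result is $w_{k,k}/\gamma_{k,k}$.

For $k<\ell$, with $d=\ell-j$, the weight in LSW is
\[
\frac{j'}{(N-\ell+1)\,N!}\Big(a\,\mathfrak D_{a-1,b,c,k-1,\ell-k-1,k-i,d-1}+b\,\mathfrak D_{a,b-1,c,k-1,\ell-k-1,k-i,d}\Big).
\]
Replace $h$ by $h-1$ in the first $\mathfrak D$. The last binomial coefficient in both sums is then $\binom{n-k+h}{j-k-1+h}=\binom{n-k+h}{j'}$, and the expression becomes
\[
\frac{j'}{\gamma_{k,\ell}}\binom c{k-i}\sum_h\Big[a\tbinom{a-1}{d-1}\tbinom{d-1}{h-1}\tbinom b{i-h}+b\tbinom ad\tbinom dh\tbinom{b-1}{i-h-1}\Big]\binom{n-k+h}{j'}.
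\]
Since $u\binom{u-1}{v-1}=v\binom uv$, the two terms in the bracket are $h$ and $i-h$ times $\binom ad\binom dh\binom b{i-h}$. Adding them gives $w_{k,\ell}/\gamma_{k,\ell}$.

For $k>\ell$ both the weight in LSW and ours are obtained from the preceding case by exchanging $(a,m,i,k)$ with $(c,n,j,\ell)$.

\vspace*{0.6cm}
\noindent\textbf{References}

\begin{enumerate}
\item \textsc{Boland, P.J.}, Signatures of indirect majority systems. \emph{J. Appl. Probab.} \textbf{38} (2001), 597--603.

\item \textsc{Coolen-Maturi, T., Coolen, F.P.A., Balakrishnan, N.}, The joint survival signature of coherent systems with shared components. arXiv:2007.02189 (2020).

\item \textsc{David, H.A., Nagaraja, H.N.}, \emph{Order Statistics}, 3rd ed., Wiley, 2003.

\item \textsc{David, H.A., Rogers, M.P.}, Order statistics in overlapping samples, moving order statistics and $U$-statistics. \emph{Biometrika} \textbf{70} (1983), 245--249.

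\item \textsc{Do\l egowski, A., Weso\l owski, J.}, Linearity of regression for overlapping order statistics. \emph{Metrika} \textbf{78} (2015), 205--218.

\item \textsc{Inagaki, N.}, The distribution of moving order statistics. In: \emph{Recent Developments in Statistical Inference and Data Analysis} (K. Matusita, ed.), North-Holland, Amsterdam, 1980, 137--142.

\item \textsc{L\'opez-Bl\'azquez, F., Salamanca-Mi\~no, B.}, Maximal correlation in a non-diagonal case. \emph{J. Multivar. Anal.} \textbf{131} (2014), 265--278.

\item \textsc{L\'opez-Bl\'azquez, F., Su, N.-C., Weso\l owski, J.}, Order statistics from overlapping samples: bivariate densities and regression properties. arXiv:1903.08047 (2019).

\item \textsc{Marichal, J.-L., Mathonet, P., Navarro, J., Paroissin, C.}, Joint signature of two or more systems with applications to multistate systems made up of two-state components. arXiv:1412.1613 (revised version, 2017).

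\item \textsc{Navarro, J., Samaniego, F.J., Balakrishnan, N.}, Mixture representations for the joint distribution of lifetimes of two coherent systems with shared components. \emph{Adv. Appl. Probab.} \textbf{45(4)} (2013), 1011--1027.

\item \textsc{Siddiqui, M.M.}, Order statistics of a sample and of an extended sample. In: \emph{Nonparametric Techniques in Statistical Inference} (M.L. Puri, ed.), Cambridge Univ. Press, 1970, 417--423.
\end{enumerate}

\end{document}
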